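\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\avg}{avg}

\title{The Exact Price of Labeling Errors in Verifying Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-party classification for electronic discovery when the producing party mislabels some documents. For a hypothesis class of Leave-One-Out dimension $k$, Bhandari and Shan (2025) gave a protocol that has perfect recall and discloses $O(kE)$ nonresponsive documents when there are $E$ labeling errors. We determine how far the dependence on $E$ can be improved. For every fixed $k\ge2$, the optimal disclosure is $(1+o(1))E$ for deterministic protocols and $(k-1+o(1))\ln E$ for randomized protocols.

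Both lower bounds arise when every document is labeled responsive and $E$ of these labels are wrong. We solve this case exactly. For all $E\ge k\ge2$, the optimal expected disclosure is
\[
k+(k-1)\Big(\frac1{k+1}+\dots+\frac1E\Big),
\]
and an oracle-efficient protocol achieves it. Deterministic protocols can be forced to disclose all $E$ documents. We also locate the threshold for this failure: on $n$ documents, the largest $E$ for which it can occur is $\log_{k/(k-1)}\log n\pm O(k\log k)$. The hard classes are built by iterating a polynomial code with leading coefficients in a Behrend set.
\end{abstract}

\section{Introduction}

In legal discovery, a defendant (Alice) must give a plaintiff (Bob) every document that is responsive to his request. She would like her other documents to stay private. \citet{DHV22} proposed protocols in which a trusted party (Trent) receives Alice's documents and labels and decides what Bob gets to see. \citet{BS25} showed that when Alice's labels are correct, the privacy cost of verifying them is governed by the \emph{Leave-One-Out dimension} $k$ of the hypothesis class. Disclosing $k$ nonresponsive documents always suffices, and $k-1$ can be necessary.

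Reviewers make mistakes, however. For this reason \citet[Theorem 4.1]{BS25} also gave an error-tolerant protocol. It repeats the verification after each detected error, so $E$ errors lead to $O(kE)$ disclosures. Their paper has no lower bound that grows with $E$, and there is reason to hope for much less. Once a few errors have been found, the hypothesis class may let Trent correct others without showing them to Bob. This leads to our question: \emph{how much privacy must Alice lose on account of $E$ labeling errors?}

We answer this question, including the leading constant, for both deterministic and randomized protocols. The worst case already occurs for errors that look harmless, namely nonresponsive documents that Alice labels responsive.

\subsection{Model}

Let $X$ be a set of $n$ documents, and let $\calH$ be a class of classifiers $h:X\to\{-1,+1\}$. We work in the realizable setting, so the true labeling $f$ belongs to $\calH$. We call responsive documents \emph{positive} and nonresponsive documents \emph{negative}, and we write $h^-=\{x:h(x)=-1\}$. Alice reports a set $X_A^+$ as positive and its complement $X_A^-$ as negative. Her report need not be realizable. We let $E$ be the number of documents on which it differs from $f$.

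Trent knows $X$, $\calH$ and the report. He discloses documents to Bob one at a time and learns the true label of each. In other words, Bob labels faithfully and the court settles disputes. Our upper bounds use this assumption, and our lower bounds hold in spite of it.

\begin{definition}[Recall and nonresponsive disclosure]
A protocol has \emph{recall $1$} if, for every $f\in\calH$, it discloses all positive documents with probability $1$. Its \emph{nonresponsive disclosure} is the number of negative documents it discloses, whatever label Alice gave them.
\end{definition}

All protocols in this paper are required to have recall $1$. We write $\log$ for the logarithm to base $2$.

\subsection{Our Results}

\begin{definition}[\citealp{BS25}]
A set $C\subseteq X$ is a \emph{Leave-One-Out set} if every $x\in C$ has a \emph{witness} $h\in\calH$ that is positive on $x$ and negative on $C\setminus\{x\}$. The \emph{Leave-One-Out dimension} of $\calH$ is the largest size of such a set.
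\end{definition}

Restricting $\calH$ to a subset of $X$ does not increase this dimension. We first treat the case $X_A^+=X$, which we call \emph{over-production}. In this case $E$ is the number of negative documents. Define
\[
\Phi_k(E)=E\quad\text{for }E\le k,\qquad
\Phi_k(E)=k+(k-1)\sum_{j=k+1}^{E}\frac1j\quad\text{for }E\ge k .
\]

\textbf{Randomized Setting.}
For every $k\ge2$ and every $E$, the optimal expected disclosure under over-production is exactly $\Phi_k(E)$, as a supremum over classes of dimension at most $k$ (Theorem~\ref{thm:rand}). The optimal protocol needs to know neither $k$ nor $E$.

\textbf{Deterministic Setting.}
Already for $k=2$, every deterministic protocol can be forced to disclose all $E$ mislabeled documents. The number of documents needed to force this is doubly exponential in $E$, and the base of the inner exponential is exactly $k/(k-1)$ (Theorem~\ref{thm:det}).

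\textbf{Arbitrary Errors.}
When Alice may err in both directions, only the lower-order terms change (Theorem~\ref{thm:general}). Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Deterministic} & \textbf{Randomized}\\ \hline
Over-production, all $k\ge2$ and $E$ & $E$ & $\Phi_k(E)$\\ \hline
Arbitrary errors, fixed $k\ge2$ & $E+O(\log E)$ & $(k-1)\ln E+O(\log\log E)$\\ \hline
\end{tabular}
\caption{Optimal nonresponsive disclosure. The bound of \citet{BS25} is $O(kE)$.}
\label{tab}
\end{table}

\subsection{Related Work}

\citet{DHV22} introduced the multi-party problem for linear classifiers. \citet{DHSV24} studied nonrealizable instances, with guarantees in one dimension. The closest work to ours is that of \citet{BS25}. Lemma~\ref{lem:basis} below restates their argument about critical points.

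Finding all positives while paying only for negative labels is the realizable \emph{auditing} problem of \citet{SSS13}. They observed that a point should be queried before any point whose negativity it implies, and our randomized protocol refines this principle. They also showed that a greedy rule is an $O(\log|\calH|)$-approximation. That rule is the first phase of our deterministic protocol. The same cost measure appears in query complexity as zero decision tree complexity \citep{KLMY20}. The Leave-One-Out dimension is a centered version of the star number \citep{HY15,H24}. It has recently been used for self-directed apple tasting \citep{DPR26} and for finding a single positive example \citep{DHK26}. We are not aware of earlier bounds that are tight in terms of this dimension and the number of errors.

Standard backwards analysis \citep{S93,GW01} shows that scanning the documents in random order, and skipping the implied ones, costs at most $k+k\sum_{j=k+1}^E1/j$ under over-production. We use the same method on a different protocol, which lowers the coefficient from $k$ to the optimal $k-1$.

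Our lower bounds draw on three known ideas. Lemma~\ref{lem:code} is a construction in the style of \citet{B46} and \citet{RS78}; see \citet{AS06} for hypergraph versions. Using polynomials so that $k$ shares determine a secret and $k-1$ do not is due to \citet{S79}. Placing random copies of a structure on the edges of a sparse hypergraph, so as to defeat all orderings at once, goes back to \citet{NR78}; see also \citet{AKL14}. Our contribution here is a recursion that combines these ideas and adds to the disclosure at every step while keeping the dimension at most $k$.

\section{Randomized Setting}\label{sec:rand}

In this section and the next, $X_A^+=X$.

\begin{theorem}\label{thm:rand}
Let $k\ge2$, and let $\calH$ have Leave-One-Out dimension at most $k$. Algorithm~\ref{alg:lex} has the following properties.
\begin{enumerate}
\item \textbf{(Recall)} It discloses every positive document.
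\item \textbf{(Nonresponsive Disclosure)} If $|f^-|=E$, its expected nonresponsive disclosure is at most $\Phi_k(E)$.
\item \textbf{(Efficiency)} It makes $O(n^3)$ calls to an oracle that tests whether a partial labeling is realizable in $\calH$.
\end{enumerate}
Conversely, for every $E\ge1$ and $\varepsilon>0$ there is a class of Leave-One-Out dimension at most $k$, all of whose members have exactly $E$ negatives, on which every protocol has expected nonresponsive disclosure at least $\Phi_k(E)-\varepsilon$ for some $f$.
\end{theorem}

Section~\ref{sec:protocol} proves the three properties. Section~\ref{sec:classes} constructs the hard classes, and Section~\ref{sec:lower} proves the converse.

\subsection{Protocol for a General Hypothesis Class}\label{sec:protocol}

The \emph{closure} of $S\subseteq X$ is
\[
\cl(S)=\{x\in X:\ \text{every }h\in\calH\text{ with }S\subseteq h^-\text{ has }x\in h^-\}.
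\]
This operator is monotone, and $S\subseteq\cl(S)=\cl(\cl(S))$. A document $x\in S$ is \emph{extreme} in $S$ if $x\notin\cl(S\setminus\{x\})$. A \emph{basis} of $S$ is a minimal subset of $S$ with the same closure as $S$.

\begin{lemma}\label{lem:basis}
Every set has at most $k$ extreme documents, and every basis has size at most $k$. The class $\calH$ induces at most $(|U|+1)^k$ labelings of any $U\subseteq X$.
\end{lemma}

\begin{proof}
The extreme documents of a set form a Leave-One-Out set. By minimality, every element of a basis is extreme in that basis. Finally, if $B$ is a basis of $h^-\cap U$, then $h^-\cap U=\cl(B)\cap U$. So the labeling of $U$ is determined by a subset of $U$ of size at most $k$.
\end{proof}

Given an order on $X$, we compare sets lexicographically: $S\succ S'$ if the earliest document of their symmetric difference lies in $S$.

\begin{algorithm}[ht]
\caption{Lexicographic Protocol}\label{alg:lex}
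\DontPrintSemicolon
\LinesNumbered
Trent draws a uniformly random order on $X$ and sets $K=\cl(\varnothing)$\;
\While{some undisclosed document lies outside $K$}{
  Among these documents, Trent discloses a $z$ for which $\cl(K\cup\{z\})$ is $\succ$-largest\;
  \If{$z$ is negative}{Set $K=\cl(K\cup\{z\})$\;}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rand}, properties 1--3]
\textbf{Recall and efficiency.} We have $K\subseteq f^-$ throughout, and every document outside the final $K$ is disclosed. One oracle call decides whether $x\in\cl(S)$. Hence $O(n^2)$ calls suffice for each of the at most $n+1$ values of $K$.

\textbf{Progress of one disclosure.} List the negatives as $x_1,\dots,x_E$ in the random order, and put $S_i=\{x_1,\dots,x_i\}$. We claim:
\begin{quote}
$(*)$ If $S_i\subseteq K$ and $S_j\subseteq\cl(S_i\cup\{z\})$ for some negative $z$, then $S_j\subseteq K$ after at most one more negative disclosure.
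\end{quote}
If $z\in K$, then $S_j\subseteq K$ already. Otherwise $z$ is undisclosed, and it remains a candidate until the next negative $z'$ is disclosed. Therefore $\cl(K\cup\{z'\})\succeq\cl(K\cup\{z\})$. Both sets are contained in $f^-$, and the second contains the first $j$ elements of $f^-$. By the definition of $\succ$, so does the first. This proves $(*)$.

\textbf{Marking.} For the analysis, visit the indices $i=E,E-1,\dots,1$ while holding a set $Z$, initially empty. If $x_i\notin\cl(S_{i-1}\cup Z)$, then \emph{mark} $i$ and replace $Z$ by $\{x_i\}$. Let $i_1<\dots<i_r$ be the marked indices, and put $i_0=0$.

For $i_{t-1}<i<i_t$ we have $x_i\in\cl(S_{i-1}\cup\{x_{i_t}\})$. Induction on $i$ gives
\[
S_{i_t}\subseteq\cl(S_{i_{t-1}}\cup\{x_{i_t}\})\qquad(1\le t\le r).
\]
In the same way $S_E\subseteq\cl(S_{i_r})$. By $(*)$, we have $K=f^-$ after at most $r$ negative disclosures, and no negative is disclosed afterwards. So the nonresponsive disclosure is at most $r$.

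\textbf{Number of marks.} Condition on $x_{i+1},\dots,x_E$. This fixes the set $S_i$ and the set $Z$ held on reaching $i$, and it leaves $x_i$ uniform in $S_i$. The index $i$ is marked exactly when $x_i$ is extreme in $S_i\cup Z$.

If $Z=\varnothing$, this has probability at most $k/i$. If $Z=\{x_j\}$, then $j>i$ was marked, so $x_j\notin\cl(S_{j-1})\supseteq\cl(S_i)$. Thus $x_j$ is itself one of the at most $k$ extreme documents of $S_i\cup Z$, and the probability is at most $(k-1)/i$.

Give weight $(k-1)/k$ to the first mark made and weight $1$ to every other mark. In both cases above, the expected weight at $i$ is at most $\min\{1,(k-1)/i\}$. For $E\ge k$ we obtain
\[
\mathbb{E}[r]\le\frac1k+\sum_{i=1}^E\min\Big\{1,\frac{k-1}{i}\Big\}=\Phi_k(E).
\]
For $E<k$ the bound $r\le E$ suffices.
\end{proof}

\subsection{Hard Classes of Leave-One-Out Dimension $k$}\label{sec:classes}

A \emph{code} of length $j$ over a finite alphabet $\Sigma$ is a nonempty set $\calC\subseteq\Sigma^j$. We view it as a hypothesis class on the documents $[j]\times\Sigma$. The negatives of a word $c$ are the $j$ documents $(i,c_i)$, and we call $i$ the \emph{position} of such a document.

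In a Leave-One-Out set of size at least $3$, any two documents are negative under a common witness, so their positions differ. In particular, for $k\ge2$, every code of length at most $k$ has dimension at most $k$. To go beyond length $k$ we use the following lemma, proved in Appendix~\ref{apx:code}.

\begin{lemma}\label{lem:code}
Let $j>k\ge2$ and $D\ge1$ be integers. There are a prime $q$ with $j^{D^2+D}\le q\le2j^{D^2+D}$ and a set $W\subseteq\F_q^j$ with $|W|\ge q^k/j^{4D}$ that has the following property. Suppose that $i_0,\dots,i_k\in[j]$ are distinct, $u_0,\dots,u_k\in\F_q$, and $w^0,\dots,w^k\in W$ satisfy $w^s_{i_t}=u_t$ for all $s\ne t$. Then $w^0=\dots=w^k$.
\end{lemma}

Let $\calC'$ be a code of length $j-1$ over an alphabet of size $m\ge2$, which we identify with $\Z_m$. Take $q$ and $W$ from Lemma~\ref{lem:code}. For each $w\in W$, choose a position $a_w\in[j]$ and a mask $\rho_w\in\Z_m^j$. For $y\in\calC'$, let $y^{(a)}\in\Z_m^j$ be the word obtained from $y$ by inserting a $0$ at position $a$. The \emph{extension} of $\calC'$ is the code $\calC$ over $\F_q\times\Z_m$ whose words $c(w,y)$ are given by
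\[
c(w,y)_i=\big(w_i,\ y^{(a_w)}_i+\rho_{w,i}\big)\qquad(w\in W,\ y\in\calC',\ i\in[j]).
\]
Distinct pairs $(w,y)$ give distinct words, and there are $n=jqm$ documents. For $w\in W$ define
\begin{gather*}
B_w=\{(i,(w_i,v)):i\in[j],\ v\in\Z_m\},\qquad
B'_w=\{(i,(w_i,v))\in B_w:i\ne a_w\},\\
p_w=(a_w,(w_{a_w},\rho_{w,a_w})).
\end{gather*}
We call $B_w$ the \emph{block} of $w$ and $p_w$ its \emph{anchor}. For fixed $w$, the classifiers $c(w,y)$ have two properties.
\begin{enumerate}
\item[(P1)] They agree outside $B'_w$, where their only negative is $p_w$.
\item[(P2)] On $B'_w$ they form a copy of the class $\calC'$, up to renaming the documents.
\end{enumerate}
Thus a protocol for $\calC$ \emph{induces}, for each $w$, a protocol for $\calC'$: simulate it, and supply the labels outside $B'_w$ from (P1). On $c(w,y)$, the disclosure of the original protocol equals that of the induced protocol on $y$, plus $1$ if the anchor is disclosed.

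\begin{lemma}\label{lem:dim}
If $\calC'$ has Leave-One-Out dimension at most $k$, then so does every extension of $\calC'$.
\end{lemma}

\begin{proof}
Suppose the extension has a Leave-One-Out set of size $k+1\ge3$. Its documents have distinct positions. Applying Lemma~\ref{lem:code} to the $\F_q$-components shows that all $k+1$ witnesses have the same $w$. Each document of the set is positive under one witness and negative under another, so it lies in $B'_w$ by (P1). By (P2), $\calC'$ then has a Leave-One-Out set of size $k+1$, a contradiction.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

Any $k$ negatives determine $w$, and hence the anchor. We show that until $k-1$ negatives have been disclosed, no protocol can tell the anchor from the other negatives.

Let $\avg(\calC)$ be the least expected disclosure of a deterministic protocol on a uniformly random word of $\calC$.

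\begin{lemma}\label{lem:step}
Let $j>k\ge2$ and $\delta>0$. Every code $\calC'$ of length $j-1$ over $\Z_m$, $m\ge2$, has an extension $\calC$ with
\[
\avg(\calC)\ge\avg(\calC')+\frac{k-1}{j}-2\delta .
\]
\end{lemma}

\begin{proof}
Keep $j$, $k$ and $m$ fixed and let $D\to\infty$ in Lemma~\ref{lem:code}. Then $n=O(q)$ and $|W|\ge q^{k-o(1)}$.

Consider a deterministic strategy that is defined on all answer sequences and continues until every document is disclosed. Call its behavior up to the $(k-1)$-st negative answer its \emph{opening}. An opening is specified by one order of the documents for each sequence of at most $k-2$ negatives seen so far. So the number of openings is at most
\[
(n!)^{(n+1)^{k-2}}=\exp\big(O(q^{k-1}\log q)\big).
\]
For any word $c\in(\F_q\times\Z_m)^j$, an opening determines the set $I(c)\subseteq[j]$ of positions of the first $k-1$ negatives it finds.

Choose all $a_w$ and $\rho_w$ independently and uniformly, and fix an opening. For fixed $w$ and $y$, the $\Z_m$-components of $c(w,y)$ are uniform in $\Z_m^j$ for each value of $a_w$. Hence $c(w,y)$ is independent of $a_w$. It follows that the variables
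\[
\xi_w=\Pr_{y\in\calC'}\big[a_w\in I(c(w,y))\big]\in[0,1]
\]
have mean $(k-1)/j$. They are independent, since $\xi_w$ depends only on $(a_w,\rho_w)$. By Hoeffding's inequality, their average is below $(k-1)/j-\delta$ with probability at most $\exp(-2\delta^2|W|)$. For large $D$, a union bound gives an extension $\calC$ on which \emph{every} opening discloses the anchor of a uniform word with probability at least $(k-1)/j-\delta$.

Now let $\Pi$ be a deterministic protocol for $\calC$, and complete it arbitrarily to a strategy as above. We must allow for $\Pi$ stopping before its opening ends. Since $\Pi$ has recall $1$, distinct words give distinct transcripts. A transcript is determined by its sequence of disclosed negatives. So $\Pi$ stops with fewer than $k-1$ negatives on at most $(n+1)^{k-2}$ words, which is at most $\delta|\calC|$ for large $D$.

Hence $\Pi$ discloses the anchor with probability at least $(k-1)/j-2\delta$. For each $w$, the induced protocol contributes at least $\avg(\calC')$ further disclosures in expectation.
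\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}, converse]
Start with the full code $\Z_m^{b}$, where $b=\min\{k,E\}$. Fix a deterministic protocol, a position $i$, and all coordinates of the word except the $i$-th. Suppose that $(i,v)$ is not disclosed when the $i$-th coordinate is $v$. That run discloses $(i,v')$ for every $v'\ne v$. The run with $i$-th coordinate $v'$ coincides with it until $(i,v')$ is disclosed, and so it discloses its negative at position $i$. Thus the negative at position $i$ stays hidden for at most one of the $m$ values, and $\avg(\Z_m^b)\ge b(1-1/m)$.

If $E>k$, apply Lemma~\ref{lem:step} for $j=k+1,\dots,E$. By Lemma~\ref{lem:dim}, the final code $\calC$ has dimension at most $k$. Moreover,
\[
\avg(\calC)\ge\Phi_k(E)-k/m-2\delta E\ge\Phi_k(E)-\varepsilon
\]
if the initial $m$ is large and $\delta$ is small. Since $\calC$ is finite, a randomized protocol with recall $1$ is a mixture of deterministic protocols with recall $1$. Its expected disclosure is therefore at least $\avg(\calC)$ on some word.
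\end{proof}

\section{Deterministic Setting}\label{sec:det}

For deterministic protocols the number of documents matters. Put $\beta=k/(k-1)$.

\begin{theorem}\label{thm:det}
Let $k\ge2$ and $X_A^+=X$.
\begin{enumerate}
\item \textbf{(Lower Bound)} For every $E\ge1$ there is a class of Leave-One-Out dimension at most $k$ on $n$ documents, with $\log n=O(k^4\beta^E)$, in which every classifier has exactly $E$ negatives and every deterministic protocol discloses all $E$ of them for some $f$.
\item \textbf{(Upper Bound)} Let $\calH$ have Leave-One-Out dimension at most $k$ on $n$ documents, and let $T=\lceil\log_\beta\log(n+1)\rceil$. For every $E\ge T$ there is a deterministic protocol whose nonresponsive disclosure is at most
\[
T+2k\log\big(4(E-T+k)\big)
\]
whenever $|f^-|\le E$.
\end{enumerate}
\end{theorem}

The upper bound is smaller than $E$ once $E-T$ exceeds a suitable constant times $k\log k$. Since $1/\ln\beta\le k$, the two parts give the following threshold.

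\begin{corollary}
Among classes of Leave-One-Out dimension at most $k$ on at most $n\ge2$ documents, the largest $E$ for which all deterministic protocols can be forced to disclose $E$ out of $E$ over-produced documents is $\log_\beta\log n\pm O(k\log k)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:det}, lower bound]
Call a code of length $j$ \emph{exposed} if every deterministic protocol discloses $j$ negatives on some word. The full code $\Z_2^j$ is exposed. Indeed, the protocol must disclose a document at each position, and an adversary can declare the first such document negative. This settles the case $E\le k$.

Let $j>k$, and let $\calC'$ be an exposed code of length $j-1$ over $\Z_m$. We show that it has an exposed extension provided that
\begin{equation}\label{eq:size}
|W|>j^2qm\ln(jqm).
\end{equation}
Choose all $a_w$ and $\rho_w$ independently and uniformly. The anchors are then independent, and $p_w$ is uniform among the $jm$ documents of $B_w$.

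Partition the documents into $jq$ \emph{fibers} $\{(i,(u,v)):v\in\Z_m\}$. Given an order on the documents, list the earliest document of each fiber, in order of appearance. Every block is a union of fibers, so this list determines the earliest document of every block. There are at most $(jqm)^{jq}$ lists. For a fixed list, the probability that no anchor is earliest in its block is at most $\exp(-|W|/(jm))$. By \eqref{eq:size} and a union bound, there is an extension $\calC$ in which, for every order, some anchor is earliest in its block.

Let $\Pi$ be a deterministic protocol for $\calC$. List the documents as $\Pi$ discloses them while all answers are positive, and complete this list to an order. Choose $w$ whose anchor is earliest in $B_w$. For any $y$, all negatives of $c(w,y)$ lie in $B_w$, and $B_w$ also contains a positive. So on $c(w,y)$ the protocol follows the list, cannot stop before entering $B_w$, and discloses $p_w$. Since $\calC'$ is exposed, the induced protocol discloses $j-1$ further negatives for some $y$. Hence $\calC$ is exposed.

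Starting from $\Z_2^k$, we obtain an exposed code of length $E$. It has dimension at most $k$ by Lemma~\ref{lem:dim}. Appendix~\ref{apx:size} chooses $D$ at each step so that \eqref{eq:size} holds and $\log n=O(k^4\beta^E)$.
\end{proof}

For the upper bound, we first fix the order in Algorithm~\ref{alg:lex}.

\begin{lemma}\label{lem:derand}
Let $V\subseteq\calH$ be a nonempty set of classifiers with at most $e$ negatives each. For some fixed order, Algorithm~\ref{alg:lex} has nonresponsive disclosure at most $\log|V|+k\log(e+1)$ for all $f\in V$.
\end{lemma}

\begin{proof}
Let $r(f)$ be the number of marks in Section~\ref{sec:protocol}. Given the outcomes at larger indices, index $i$ is marked with probability at most $k/i$. Therefore
\[
\mathbb{E}\big[2^{r(f)}\big]\le\prod_{i=1}^e\Big(1+\frac ki\Big)\le\prod_{i=1}^e\Big(1+\frac1i\Big)^k=(e+1)^k .
\]
So some order satisfies $\sum_{f\in V}2^{r(f)}\le|V|(e+1)^k$.
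\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}, upper bound]
Let $V$ be the set of classifiers that have at most $E$ negatives and agree with the answers so far. We may assume that $V$ is initially nonempty. Let $U$ be the set of documents on which the members of $V$ do not all agree. In the first phase, Trent repeatedly discloses the document of $U$ that is negative for the fewest members of $V$. The phase ends when $T$ negatives have been disclosed or $|V|=1$.

Before the $t$-th negative disclosure, each member of $V$ has at most $E-t+1$ negatives in $U$. By Lemma~\ref{lem:basis}, $|V|^{1/k}\le|U|+1\le2|U|$. By averaging over $U$, the number of classifiers that survive this disclosure is at most
\[
(E-t+1)\,|V|/|U|\le2(E-t+1)\,|V|^{1-1/k}.
\]
Let $\lambda_t$ be the value of $\frac1k\log|V|$ just after the $t$-th negative disclosure. Positive answers only shrink $V$, so
\[
\lambda_0\le\log(n+1),\qquad \lambda_t\le\beta^{-1}\lambda_{t-1}+\tfrac1k\log\big(2(E-t+1)\big).
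\]
If the phase reaches $T$ negatives, then
\[
\lambda_T\le\beta^{-T}\lambda_0+\sum_{s\ge1}\tfrac1k\beta^{-(s-1)}\log\big(2(E-T+s)\big)\le1+\log\big(2(E-T+k)\big).
\]
The last step is Jensen's inequality for the geometric distribution with mean $k$. Thus $\log|V|\le k\log(4(E-T+k))$. Trent now applies Lemma~\ref{lem:derand} to the undisclosed documents with $e=E-T$, which gives the stated bound.

If instead $V=\{h\}$ earlier, Trent discloses $X\setminus h^-$ and a basis of $h^-$. If that basis contains a positive, he discloses everything. This ensures recall $1$. When $|f^-|\le E$ we have $f=h$, and the total disclosure is at most $T+k$.
\end{proof}

\section{Error-Tolerant Protocols for Arbitrary Errors}

We now allow Alice to err in both directions. Trent first finds a set that contains all the positives and only $O(kE)$ negatives. He then applies the preceding protocols to this set.

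\begin{theorem}\label{thm:general}
Let $\calH$ have Leave-One-Out dimension at most $k$, where $k\ge2$. There are a randomized and a deterministic protocol, neither of which is told $E$, with the following properties.
\begin{enumerate}
\item \textbf{(Recall)} Both have recall $1$.
\item \textbf{(No Errors)} If $E=0$, both disclose at most $k$ negatives.
\item \textbf{(Nonresponsive Disclosure)} If $E\ge1$, the randomized protocol discloses at most
\[
(k-1)\ln E+O\big(k\log\log(E+3)\big)
\]
negatives in expectation, and the deterministic protocol discloses at most $E+O(k\log(kE))$.
\end{enumerate}
For every fixed $k$, the leading terms $(k-1)\ln E$ and $E$ are optimal, even for protocols that are told $E$.
\end{theorem}

\begin{proof}
Put $R_1=X_A^-$. For $i\ge1$, let the \emph{layer} $C_i$ be a basis of $R_i$, and put $R_{i+1}=R_i\setminus C_i$. Each layer has at most $k$ documents and may be empty. Call a layer \emph{clean} if it contains no positive. If $C_i$ is clean, then $R_i\subseteq\cl(C_i)\subseteq f^-$, so all later layers are clean. The layers are disjoint subsets of $X_A^-$, so at most $E$ of them are not clean.

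Trent tests a layer by disclosing it. He finds the least $s\ge0$ for which $C_{2^s}$ is clean by trying $s=0,1,2,4,8,\dots$ and then using binary search. If $E=0$, one test suffices, and he finishes by disclosing $X_A^+$, which contains no negative. If $E\ge1$, then $2^s\le2E$, and the search discloses $O(k\log\log(E+3))$ documents.

Let $Y=\bigcup_{i<2^s}C_i$. Then $|Y|\le2kE$, and all positives lie in $X_A^+\cup Y$. From here on, Trent looks up the label of any document that he has already disclosed.

The randomized protocol runs Algorithm~\ref{alg:lex} on $X_A^+\cup Y$. This set has at most $E+2kE\le3kE$ negatives. By Theorem~\ref{thm:rand}, the expected cost is at most $\Phi_k(3kE)\le k+(k-1)\ln(3E)$.

The deterministic protocol discloses $X_A^+$, at cost at most $E$. It then applies Lemma~\ref{lem:derand} to all labelings of $Y$ induced by $\calH$. By Lemma~\ref{lem:basis}, this costs at most $2k\log(2kE+1)$.

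Optimality follows from Theorems~\ref{thm:rand} and~\ref{thm:det}, because $\Phi_k(E)\ge(k-1)\ln E-O(k\log k)$. In both hard classes every classifier has exactly $E$ negatives, so knowing $E$ does not help.
\end{proof}

\section{Conclusion}

For deterministic protocols, the linear dependence on $E$ in the bound of \citet{BS25} is necessary, although the factor $k$ can be removed from the leading term. With randomization, the dependence drops to $(k-1)\ln E$ and no further.

Our bounds for over-production are exact for all $k\ge2$ and $E$. For arbitrary errors they determine only the leading term for fixed $k$. We do not know whether the $\log\log E$ term, which comes from estimating $E$, is necessary. We also leave open the exact value for arbitrary errors when $E$ is comparable to $k$.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{apx:code}

\begin{proof}
Put $M=j^D$. By Bertrand's postulate there is a prime $q$ between $(jM)^D=j^{D^2+D}$ and twice this number.

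\textbf{A Behrend set.} The vectors in $\{0,\dots,M-1\}^D$ have at most $DM^2$ different squared lengths. So some sphere centered at the origin contains at least $M^{D-2}/D$ of them. Read these vectors as integers in base $jM$, and let $A\subseteq\F_q$ be the resulting set. Since $j\ge3$,
\[
q/|A|\le2Dj^{3D}\le j^{4D}.
\]
Suppose that $ax+by=(a+b)z$ in $\F_q$, where $x,y,z\in A$ and $a,b$ are positive integers with $a+b\le j$. No carries occur on either side, and both sides are less than $q$. The equation therefore holds for the digit vectors. A point of a sphere is not a proper convex combination of two distinct points of that sphere, so $x=y=z$.

\textbf{The code.} Let $W$ consist of the vectors $(P(1),\dots,P(j))$, where $P\in\F_q[\tau]$ has degree at most $k-1$ and its coefficient of $\tau^{k-1}$ lies in $A$. Since $q>j>k$, distinct polynomials give distinct vectors. Hence $|W|=q^{k-1}|A|\ge q^k/j^{4D}$.

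Let $i_t$, $u_t$ and $w^s$ be as in the lemma, indexed so that $i_0<\dots<i_k$. Let $P_s$ be the polynomial of $w^s$, and let $\alpha_s\in A$ be its coefficient of $\tau^{k-1}$. Let $G$ be the polynomial of degree at most $k$ with $G(i_t)=u_t$ for all $t$, and let $\gamma$ be its coefficient of $\tau^k$. The polynomial $G-P_s$ vanishes at $i_t$ for all $t\ne s$, so
\[
G-P_s=\gamma\prod_{t\ne s}(\tau-i_t).
\]
Comparing coefficients of $\tau^{k-1}$ gives $\alpha_s=\kappa-\gamma i_s$, where $\kappa$ does not depend on $s$. Therefore
\[
(i_2-i_1)\alpha_0+(i_1-i_0)\alpha_2=(i_2-i_0)\alpha_1 .
\]
The property of $A$ gives $\alpha_0=\alpha_1$, and hence $\gamma=0$. So $P_s=G$ for every $s$.
\end{proof}

\section{Size of the Class in Theorem~\ref{thm:det}}\label{apx:size}

Consider the step to length $j>k$ from an alphabet of size $m\ge2$. Put
\[
\ell=\log m,\qquad \eta=\log j,\qquad D_0=\Big\lceil\sqrt{\ell/((k-1)\eta)}\Big\rceil,\qquad D=D_0+4\ge5 .
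\]
Then $m\le j^{(k-1)D_0^2}$, so $jqm\le j^{2+D^2+D+(k-1)D_0^2}\le j^{(k+1)D^2}$. Using $k+1\le j$, we get
\[
\ln(jqm)<j^2D^2\le j^{D+2}.
\]
On the other hand, $D^2+D-D_0^2=9D-16$, and so
\[
\frac{|W|}{j^2qm}\ge\frac{q^{k-1}}{m\,j^{4D+2}}\ge j^{(k-1)(9D-16)-4D-2}\ge j^{5D-18}\ge j^{D+2}.
\]
Thus \eqref{eq:size} holds.

The new alphabet has size $qm$, and
\[
\log q\le(D+1)^2\eta\le\Big(\sqrt{\ell/(k-1)}+6\sqrt\eta\Big)^2 .
\]
Since $\beta=1+1/(k-1)$, it follows that $\log(qm)\le(\sqrt{\beta\ell}+6\sqrt\eta)^2$. Let $\ell_j$ be the logarithm of the alphabet size at length $j$. We have shown that
\[
\ell_k=1,\qquad \sqrt{\ell_j}\le\sqrt{\beta}\,\sqrt{\ell_{j-1}}+6\sqrt{\log j}.
\]
Using $\beta^{-1}\le e^{-1/k}$ and $\sqrt{\log j}\le j$, we obtain
\[
\sqrt{\ell_E}\le\beta^{E/2}\Big(1+6\sum_{j\ge1}j\,e^{-j/(2k)}\Big)=O\big(k^2\beta^{E/2}\big).
\]
Finally, $E\le k\beta^E$, so $\log n=\ell_E+\log E=O(k^4\beta^E)$. \qed

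\end{document}
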